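# One Criterion for All Regimes: On the Consistency of Model Order Selection with Increasing Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum description length (MDL) criterion is consistent as the sample size grows, but not as the noise variance vanishes. We ask whether one criterion can be consistent in every asymptotic regime in which consistent order selection is possible. We consider two or more nested models on a complete separable parameter space, with densities that are $L^1$-continuous in the parameter, and regimes that never lose information. Such a criterion exists if and only if the parameter space is a countable union of compact sets.

The criterion needs more than the data record, and this is unavoidable. In the two-parameter Gaussian linear model with regressors chosen by feedback, every criterion computed from the record alone is inconsistent in some regime where consistency is possible.

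We also find the exact worst-case limit of record-based criteria in the Gaussian linear model with known noise variances. Recursive least squares with about half the usual gain yields a consistent criterion whenever the energy-to-noise ratio of the last component diverges and exceeds $1+\epsilon$ times the log-determinant MDL penalty of the next smaller model. There are feedback regimes in which a component whose energy is asymptotic to this penalty is hidden from every rule.

## Index Terms

Consistency, feedback, least favorable prior, minimum description length, model order selection, recursive least squares

## I. Introduction

A model order selection criterion is usually justified by a limit. The MDL [1], [2] finds the true order as the sample size $N\to\infty$. Ding and Kay [3] showed that it fails as the noise variance $\sigma^2\to0$, while the exponentially embedded family (EEF) criterion [4] succeeds. Later work supplied other criteria and conditions for these two limits [5]–[8]. But information can grow in many ways: sensors are added, quantizers are refined, and inputs are adapted to earlier outputs. A criterion repaired for two limits may fail in a third. One would like a single criterion that works whenever anything does.

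In this paper we determine when such a criterion exists, under the assumptions of Section II. There are three main results.

1. For regimes that never lose information, and a complete separable parameter space with at least two orders, a universal criterion exists exactly when the space is σ-compact (Theorems 5 and 6). This covers the usual finite-dimensional models, with no bound on the order.
2. No function of the data record alone is universal, even for a Gaussian linear model with two parameters, if feedback is allowed (Theorem 2). This applies to the MDL, the EEF, Akaike's criterion and every Bayes rule with a fixed prior.
3. In the Gaussian linear model with known variances, the energy that guarantees detection under every feedback law equals the log-determinant MDL penalty, with constant exactly one (Theorems 1 and 4). An explicit recursive criterion attains it. The ordinary least squares test with a deterministic threshold needs four times this energy.

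The existence of consistent tests was studied in [9], [10], and topological conditions are known for independent or stationary ergodic samples [11]–[13]. Compact exhaustions and least favorable priors [14] are standard in that work. There the test is designed for a given regime, whereas our criterion is not told the regime. The demand to succeed whenever success is possible follows Hanneke's treatment of prediction [15]. Our diagonal arguments follow Gold [16]. Robins and Ritov [17] showed, in an infinite-dimensional estimation problem, that knowing the design can be indispensable.

For regression with feedback, the consistency results in [18]–[20] ask the signal energy to outgrow the logarithm of the information by an unbounded factor. An example in [18] shows that least squares can fail otherwise. The standard confidence ellipsoid [21] has a squared radius whose leading term is the log-determinant, and lower bounds of that order appear in [22], [23]. We reduce the leading term by a factor arbitrarily close to four, which is the best possible. Our lower bound uses the feedback code of Schalkwijk and Kailath [24]. Our recursion is related to the reduced gain used to update ensemble perturbations in square root filters [25].

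Section II gives the definitions. Section III proves the negative results for the linear model. Section IV constructs the criteria, first for the linear model and then in general. Examples follow in Section V, and Section VI concludes.

## II. Problem Statement

Let $\Theta$ be a separable metric space of parameters, which may include nuisance parameters. Each $\theta$ has an order $k(\theta)\in\{1,2,\ldots\}$, and each set $\{\theta:k(\theta)\le i\}$ is closed. The true order is denoted by $p$. For $\Theta=\mathbb R^M$, the order is the index of the last nonzero entry, with $k(\mathbf 0)=1$. A countable list of models also fits this form, by taking the disjoint union of their parameter sets.

An *experiment* is a family of probability density functions (PDFs) $f(\mathbf x;\theta)$ with respect to a σ-finite measure. All experiments satisfy the following.

Assumption 1): The map $\theta\mapsto f(\cdot;\theta)$ is continuous in $L^1$.

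By Scheffé's lemma, this holds if $f(\mathbf x;\theta)$ is continuous in $\theta$ for each $\mathbf x$.

A *rule* for an experiment is a possibly randomized estimate of the order. A *regime* is a sequence of experiments $\mathcal E_1,\mathcal E_2,\ldots$. A sequence of rules is *consistent* if its error probability tends to zero for every $\theta$. A regime is *feasible* if it has a consistent sequence of rules.

A regime is *increasing* if the data of $\mathcal E_n$ can be simulated from those of $\mathcal E_{n+1}$ by a Markov kernel that does not depend on $\theta$. Adding samples, adding sensors and lowering the variance of additive Gaussian noise all give increasing regimes.

A *criterion* assigns a rule to each experiment. It sees the current experiment but not the sequence to which it belongs. It is *universal* if it is consistent in every feasible increasing regime.

We will often use the following fact. If $P\ll Q$ and $0\le\psi_n\le1$, then

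$$E_Q\psi_n\to0\quad\Longrightarrow\quad E_P\psi_n\to0. \tag{1}$$

## III. Inconsistency of Record-Based Criteria

### A. The Linear Model

Let $\boldsymbol\theta\in\mathbb R^M$ and

$$x_t=\mathbf h_t^T\boldsymbol\theta+\sigma_tw_t,\qquad t=1,\ldots,N, \tag{2}$$

where the $w_t$ are independent standard Gaussian variables. The regressors $\mathbf h_t$ and noise levels $\sigma_t>0$ are observed. They may be measurable functions of $x_1,\ldots,x_{t-1}$, as in autoregression or closed-loop identification. We call these functions the *feedback law*. A criterion is *record-based* if it depends only on the values $(x_t,\mathbf h_t,\sigma_t)$, $t\le N$.

Let $\mathbf g_{i,t}$ contain the first $i$ entries of $\mathbf h_t/\sigma_t$, and define

$$\mathbf J_{i,N}=\mathbf I+\sum_{t=1}^N\mathbf g_{i,t}\mathbf g_{i,t}^T,\qquad q_{i,t}=\mathbf g_{i,t}^T\mathbf J_{i,t-1}^{-1}\mathbf g_{i,t}.$$

Suppressing $N$, we set $L_0=0$ and

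$$L_i=\ln\det\mathbf J_i=\sum_{t=1}^N\ln(1+q_{i,t}),\qquad S_i=e^{L_i-L_{i-1}}=\min_{\mathbf v:\,v_i=1}\mathbf v^T\mathbf J_i\mathbf v\ge1. \tag{3}$$

Thus $L_i$ is the Fisher information form of the MDL penalty [6], [20], regularized by $\mathbf I$. With the same regularization,

$$\Delta=\theta_p^2S_p$$

is the energy-to-noise ratio of the part of the signal that model $p-1$ cannot explain.

The first theorem shows that feedback can hide an amount of energy equal to the penalty. (The proof is in Appendix A.)

**Theorem 1 (Hiding a component).** *Let $M=p\ge2$, $\beta\ne0$ and $\boldsymbol\theta^0\in\mathbb R^{p-1}$. Fix deterministic noise levels and deterministic first $p-1$ regressors such that*

$$L_{p-1}\to\infty,\qquad\sum_tq_{p-1,t}^2<\infty. \tag{4}$$

*There is a feedback law for the last regressor with the following properties. Let $P$ be the law of the infinite record under $(\boldsymbol\theta^0,0)$, let $Q_{\mathbf a}$ be its law under $(\boldsymbol\theta^0+\mathbf a,\beta)$, and let $Q$ be the average of $Q_{\mathbf a}$ over $\mathbf a\sim\mathcal N(\mathbf 0,\mathbf I)$. Then*

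*(a) $P$ and $Q$ are mutually absolutely continuous;*

*(b) $\beta^2S_p/L_{p-1}\to1$ almost surely under $P$, and under $Q_{\mathbf a}$ for almost every $\mathbf a$.*

Suppose that a sequence of rules selects order $p$ with vanishing probability under $P$. By (1), it does the same under $Q$, where $p$ is the true order. This holds even if the rules know the feedback law.

### B. Inconsistency in Feasible Regimes

The regime of Theorem 1 defeats every rule. Finite stretches of it defeat a record-based criterion in a regime where another rule succeeds. (The proof is in Appendix B.)

**Theorem 2 (No record-based criterion is universal).** *Consider $x_t=\theta_1+\theta_2u_t+w_t$. For every record-based criterion, there is a feedback law for $u_t$ such that the regime $N\to\infty$ is feasible and the criterion is inconsistent in it.*

So an inconsistency of the kind found in [3] cannot be removed by any penalty computed from the record.

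## IV. Consistency Across Regimes

### A. Consistency for the Linear Model

We first show that the energy in Theorem 1 is the most that can be hidden. Fix an order $i$ and drop it from the notation. For $1/2<\gamma\le1$, define $\tilde{\boldsymbol\theta}_0=\mathbf 0$ and

$$\tilde{\boldsymbol\theta}_t=\tilde{\boldsymbol\theta}_{t-1}+\frac{1-(1+q_t)^{-\gamma}}{q_t}\,\mathbf J_{t-1}^{-1}\mathbf g_t\left(\frac{x_t}{\sigma_t}-\mathbf g_t^T\tilde{\boldsymbol\theta}_{t-1}\right), \tag{5}$$

with no update when $q_t=0$. For $\gamma=1$ this is ordinary recursive least squares. For small $q_t$, the gain is about $\gamma$ times the usual one. Theorems 3 and 4 are proved in Appendix C.

**Theorem 3 (Error of damped least squares).** *In model (2), let $i\ge p$ and identify $\boldsymbol\theta$ with its first $i$ entries. For every feedback law and $0<\delta<1$, with probability at least $1-\delta$, all $N$ satisfy*

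$$(\tilde{\boldsymbol\theta}_N-\boldsymbol\theta)^T\mathbf J_N(\tilde{\boldsymbol\theta}_N-\boldsymbol\theta)\le\gamma^2\ln\det\mathbf J_N+\|\boldsymbol\theta\|^2+\frac{2\gamma^2}{2\gamma-1}\ln\frac1\delta. \tag{6}$$

For $\gamma=1$ this is the usual mixture bound, a form of the one in [21]. As $\gamma\downarrow1/2$, the leading constant falls to $1/4$.

We now define the *damped least squares* (DLS) criterion. For each $i=2,\ldots,M$, run (5) on the record with

$$\gamma=\frac12+\frac1{2j},\qquad j=\lfloor\sqrt{L_i}\rfloor+1,$$

and let $\tilde\theta^{(i)}$ be the last entry of the final estimate. The selected order $\hat p$ is the largest $i$ for which

$$S_i\,(\tilde\theta^{(i)})^2>\tfrac14L_i+L_i^{2/3}. \tag{7}$$

If there is none, $\hat p=1$. This criterion is record-based.

**Theorem 4 (Consistency of the DLS).** *For every $\boldsymbol\theta\in\mathbb R^M$ and $\epsilon,\delta>0$, there is $B$ such that, under every feedback law in (2),*

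$$\Pr\{\text{for some }N:\ S_p\ge B,\ \ \Delta\ge(1+\epsilon)L_{p-1},\ \ \hat p\ne p\}\le\delta.$$

*Hence $\Pr\{\hat p=p\}\to1$ in every regime of the form (2), increasing or not, in which $S_p\to\infty$ in probability and $\Pr\{\Delta\ge(1+\epsilon)L_{p-1}\}\to1$.*

By Theorem 1, the constant one cannot be lowered by any rule.

The damping is essential. In the setting of Theorem 1, consider the statistic in (7) with $i=p$, $\gamma=1$ and any deterministic threshold. Suppose that its false alarm probability vanishes under every feedback law. Appendix A shows that, for each $1<r<2$, it then misses some component with $\Delta/L_{p-1}\to r^2$. The DLS therefore gains 6 dB in the worst case.

### B. Consistency in General

We now let the criterion use the whole experiment, and assume the following.

Assumption 2): $\Theta$ is σ-compact, that is, a countable union of compact sets.

Each set $\{k=i\}$ is a countable union of closed sets. So we can cover $\Theta$ by nonempty compact *pieces* $K_1,K_2,\ldots$ such that $k$ has a constant value $k_j$ on $K_j$. Among the pieces we include the singletons of a countable dense set. We also fix weights $a_j>0$ with sum one. These choices are made once and do not depend on the experiment.

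Let $\Gamma$ be the set of sequences $\pi=(\pi_j)$, where $\pi_j$ is a probability measure on $K_j$. Each $\pi$ gives the prior $\sum_ja_j\pi_j$. For a given experiment, define

$$m_i^\pi(\mathbf x)=\sum_{j:\,k_j=i}a_j\int f(\mathbf x;\theta)\,\pi_j(d\theta),\qquad G(\pi)=1-\int\frac{\sum_im_i^\pi(\mathbf x)^2}{\sum_im_i^\pi(\mathbf x)}\,d\mathbf x, \tag{8}$$

with $0/0=0$. The number $G(\pi)$ is the probability that an order drawn from the posterior is wrong. Choose a maximizer $\pi^*$ of $G$, and let $G^*=G(\pi^*)$. The *least favorable mixture* (LFM) criterion selects

$$\hat k=\arg\min_i\left[-\ln m_i^{\pi^*}(\mathbf x)\right], \tag{9}$$

with ties going to the smallest order. This is a description length criterion whose codes are chosen to make the orders as hard to distinguish as possible.

For any rule $\phi$, let

$$W(\phi)=\sum_ja_j\max_{\theta\in K_j}\Pr\nolimits_\theta\{\phi\ne k(\theta)\}.$$

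The next theorem is proved in Appendix D.

**Theorem 5 (The LFM is universal).** *Under Assumptions 1) and 2), $\pi^*$ exists and the following hold.*

*(a) In every experiment, $W(\hat k)\le2G^*\le4\inf_\phi W(\phi)$.*

*(b) In an increasing regime, these statements are equivalent:*

- *(i) the regime is feasible;*
- *(ii) $G_n(\pi)\to0$ for every $\pi\in\Gamma$;*
- *(iii) $G_n^*\to0$;*
- *(iv) the LFM is consistent.*

Part (a) bounds the error on $K_j$ by $2G^*/a_j$ without any limit. It also covers regimes that are not increasing, provided some sequence of rules is consistent uniformly on each piece.

### C. Necessity of the Conditions

Neither σ-compactness nor the restriction to increasing regimes can be dropped. (The proof is in Appendix E.)

**Theorem 6 (When a universal criterion exists).** *Let $\Theta$ be complete and separable, and suppose that at least two orders occur.*

*(a) A universal criterion exists if and only if $\Theta$ is σ-compact.*

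*(b) A criterion that is consistent in every feasible regime, increasing or not, exists if and only if $\Theta$ is countable.*

*Both impossibility statements already hold for continuous signal models in white Gaussian noise.*

For example, the set of all noise PDFs with the $L^1$ distance is not σ-compact. With such a nuisance parameter, particular regimes may be feasible, but no criterion serves all of them.

## V. Examples

### A. Linear Signal

Let $\mathbf H$ be the matrix with rows $\mathbf h_t^T$. For fixed $\mathbf H$ of full column rank and $\sigma^2\to0$, the quantity $S_p$ is of order $\sigma^{-2}$, while $L_{p-1}=O(\ln\sigma^{-2})$. For fixed $\sigma^2$, with $\mathbf H^T\mathbf H/N$ tending to a positive definite matrix, $S_p$ is of order $N$, while $L_{p-1}=O(\ln N)$. So Theorem 4 covers both limits considered in [3].

Now let the first $p-1$ regressors have a common period and be linearly independent. Let $\sigma_t^2=t^{-b}$ with $b\ge0$. The eigenvalues of $\mathbf J_{p-1,N}$ are of order $N^{b+1}$. Hence $q_{p-1,t}=O(1/t)$, condition (4) holds, and

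$$L_{p-1}=(p-1)\ln(N/\sigma_N^2)+O(1).$$

Every signal of order $p-1$ satisfies the conditions of Theorem 4. Whatever feedback generates the $p$th regressor, the DLS detects it once its energy exceeds this level by a fixed factor greater than one. At this level, Theorem 1 hides it. Both the $\ln N$ term and the noise term of the corrected penalty in [6] therefore appear in an exact detection threshold.

### B. Non-Linear Signal

**Corollary 1.** *Under Assumption 2), the LFM is consistent in each of the following cases.*

*(a) $\mathbf x=\mathbf s(\theta)+\sigma\mathbf u\in\mathbb R^N$ with known $\sigma\to0$, where $\mathbf u$ has any known PDF, $\mathbf s$ is continuous, and parameters of different orders give different signals.*

*(b) We observe the first $N\to\infty$ samples of a process, Assumption 1) holds for each $N$, and some measurable function of the infinite record equals $k(\theta)$ almost surely under each $\theta$.*

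*Proof:* (a) Translation is continuous in $L^1$, so Assumption 1) holds. Among the compact sets $\mathbf s(K_1),\ldots,\mathbf s(K_J)$, those of different orders are a positive distance apart. The rule that chooses the nearest set has $\limsup W\le\sum_{j>J}a_j$. Apply Theorem 5(a) and let $J\to\infty$.

(b) For each $\pi$, martingale convergence shows that the posterior probability of the true order tends to one. So $G_N(\pi)\to0$, and Theorem 5(b) applies. ■

The identifiability condition in (a) is clearly necessary. The Lipschitz, tail and separation conditions used in [3] are not needed.

Consider sums of sinusoids with positive amplitudes $A_j$ and distinct frequencies $f_j\in(0,1/2)$. With at most $M$ sinusoids and $N\ge4M$, the Vandermonde determinant gives identifiability, so (a) applies for every noise PDF. In white Gaussian noise, the sample autocorrelation at lag $\tau\ge1$ converges almost surely to $\sum_j(A_j^2/2)\cos2\pi f_j\tau$. The Hankel matrix of this sequence has rank $2p$. So (b) applies, with no bound on the number of sinusoids.

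## VI. Conclusion

For $L^1$-continuous models on a σ-compact parameter space, one criterion is consistent in every increasing regime in which any rule is. Among complete separable spaces with at least two orders, σ-compactness is also necessary. Criteria that use only the record cannot achieve this under feedback. In the Gaussian linear model with known variances, their exact worst-case threshold is the log-determinant MDL penalty, and the DLS attains it. The DLS is a simple recursion. The LFM requires a concave maximization over priors, and we make no claim about its computational cost.

## Appendix A
## Proof of Theorem 1

Write $\mathbf g_t,\mathbf J_t,q_t$ for the quantities of order $p-1$, and let $\Lambda_N=\ln\det\mathbf J_N$. Define

$$y_t=\frac{x_t}{\sigma_t}-\mathbf g_t^T\boldsymbol\theta^0,\qquad\mathbf m_t=\mathbf m_{t-1}+\mathbf J_t^{-1}\mathbf g_ty_t,\qquad v_t=\mathbf g_t^T\mathbf m_{t-1}, \tag{10}$$

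with $\mathbf m_0=\mathbf 0$. Choose the last regressor to be $-\sigma_tv_t/\beta$. The sequence $(y_t)$ determines the record.

(a) Under $P$, we have $y_t=w_t$. Under $Q_{\mathbf a}$, we have $y_t+v_t=\mathbf g_t^T\mathbf a+w_t$. So under $Q$, (10) is the Kalman filter for $\mathbf a$, and the $y_t$ are its innovations. They are independent, with $y_t\sim\mathcal N(0,1+q_t)$. By Kakutani's theorem [26], the products of $\mathcal N(0,1)$ and of $\mathcal N(0,1+q_t)$ are mutually absolutely continuous when $\sum q_t^2<\infty$.

(b) For a sequence $u$, let $\mathbf b_t(u)=\mathbf J_t^{-1}\sum_{s\le t}\mathbf g_su_s$. The batch and sequential formulas for the least squares error give

$$
\begin{aligned}
\langle u,u\rangle&:=\min_{\mathbf b}\Big\{\|\mathbf b\|^2+\sum_{t\le N}(u_t-\mathbf g_t^T\mathbf b)^2\Big\}\\
&=\sum_{t\le N}u_t^2-\mathbf b_N(u)^T\mathbf J_N\mathbf b_N(u)
=\sum_{t\le N}\frac{(u_t-\mathbf g_t^T\mathbf b_{t-1}(u))^2}{1+q_t}.
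\end{aligned} \tag{11}
$$

By (3), $\beta^2S_p=\beta^2+D_N$, where $D_N=\langle v,v\rangle$. From (10),

$$\mathbf J_t\mathbf m_t=\mathbf J_{t-1}\mathbf m_{t-1}+\mathbf g_t(v_t+y_t),$$

so $\mathbf m_t=\mathbf b_t(v)+\mathbf b_t(y)$. With $c_t=\mathbf g_t^T\mathbf b_{t-1}(y)$, it follows that $D_N=\sum c_t^2/(1+q_t)$. Applying (11) to $y$ and expanding the square gives

$$D_N=\sum_{t\le N}\frac{q_ty_t^2}{1+q_t}+2\sum_{t\le N}\frac{c_ty_t}{1+q_t}-\mathbf b_N(y)^T\mathbf J_N\mathbf b_N(y). \tag{12}$$

This is the accumulated prediction error decomposition used in [18], [20]. We bound its terms under $P$.

- The first term has variance at most $2\sum q_t^2$. Its mean lies between $\Lambda_N-\sum q_t^2$ and $\Lambda_N$.
- The last term is the squared norm of a centered Gaussian vector with covariance at most $\mathbf I$. Its second moment is bounded.
- The middle term is a martingale. Hence $ED_N\le\Lambda_N$, and the variance of this term is at most $4ED_N\le4\Lambda_N$.

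Therefore $E(D_N-\Lambda_N)^2\le C(1+\Lambda_N)$. Let $N_j$ be the first $N$ with $\Lambda_N\ge j^2$. Since $q_t\to0$, we have $\Lambda_{N_j}/j^2\to1$. Chebyshev's inequality and the Borel–Cantelli lemma give $D_{N_j}/\Lambda_{N_j}\to1$ almost surely. Both sequences are nondecreasing, so $D_N/\Lambda_N\to1$. By (a), this also holds under $Q$, and hence under almost every $Q_{\mathbf a}$. ■

*The case $\gamma=1$.* Fix any $\boldsymbol\theta$ and drive the same feedback by $y_t=(x_t-\mathbf h_t^T\boldsymbol\theta)/\sigma_t$. Under $\boldsymbol\theta$ we have $y_t=w_t$, so the calculations above apply. Let $\hat\theta_p$ be the last entry of the order-$p$ estimate with $\gamma=1$. Block inversion and polarization of (11) give

$$\hat\theta_p-\theta_p=-\frac{\langle v,y\rangle}{\beta S_p}-(\mathbf J_{p,N}^{-1}\boldsymbol\theta)_p,\qquad\langle v,y\rangle=\sum_{t\le N}\frac{c_ty_t}{1+q_t}-D_N.$$

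Since $|(\mathbf J_{p,N}^{-1}\boldsymbol\theta)_p|\le\|\boldsymbol\theta\|/\sqrt{S_p}$, we get $\hat\theta_p\to\theta_p+\beta$ in probability.

For $\theta_p=0$, this gives $S_p\hat\theta_p^2/\Lambda_N\to1$. A deterministic threshold with vanishing false alarm probability must therefore be at least $(1-o(1))\Lambda_N$. For $\theta_p=-r\beta$ with $1<r<2$, we have $\Delta/\Lambda_N\to r^2$ but $S_p\hat\theta_p^2/\Lambda_N\to(r-1)^2<1$. The component is missed with probability tending to one.

## Appendix B
## Proof of Theorem 2

Suppose that a record-based criterion $\phi_N$ is consistent under every feedback law that gives a feasible regime. Fix any feedback law for the first $n$ samples. Continue it by a fresh copy of (10):

$$u_{n+\tau}=-m_{\tau-1},\qquad m_\tau=m_{\tau-1}+\frac{x_{n+\tau}}{\tau+1},\qquad m_0=0. \tag{13}$$

We claim that, under (13),

$$\Pr\nolimits_{(0,0)}\{\phi_N=2\}\to1. \tag{14}$$

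Fix $a\in\mathbb R$ and $\eta>0$. Under $\boldsymbol\theta=(a,1)$,

$$m_\tau-a=\frac{-a+w_{n+1}+\cdots+w_{n+\tau}}{\tau+1}.$$

So for some $C$, with probability at least $1-\eta$, we have $|m_\tau-a|\le C\tau^{-1/3}$ for all $\tau\ge1$. Define a *monitored* law that follows (13) until this inequality first fails, and then alternates $u_t=1,-1$ forever.

The monitored regime is feasible. Select order 2 until the switch. After it, estimate $\theta_2$ by half the average difference within the $r$ completed pairs, and select order 2 when the estimate exceeds $r^{-1/3}$ in magnitude. If a switch occurs, this rule is eventually correct almost surely. If none occurs, it is correct provided $\theta_2\ne0$. When $\theta_2=0$,

$$m_\tau=\sum_{s\le\tau}\frac{\theta_1+w_{n+s}}{s+1}$$

either diverges or converges to a nondegenerate Gaussian variable. It tends to $a$ with probability zero, so a switch occurs almost surely.

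Thus $\phi_N$ is consistent under the monitored law. Under $(a,1)$, the monitored and unmonitored records coincide with probability at least $1-\eta$. Since $\eta$ is arbitrary, $\Pr_{(a,1)}\{\phi_N=2\}\to1$ under (13). The same holds after averaging over $a\sim\mathcal N(0,1)$.

Given $\boldsymbol\theta$, the first $n$ samples are independent of the rest, and their PDF is strictly positive. Together with Theorem 1(a) and Fubini's theorem, this shows that the law under $(0,0)$ is absolutely continuous with respect to the averaged law. Now (1) gives (14).

We build the final law in stages. At stage $j$, continue the law defined so far by (13), until a deterministic time at which the probability in (14) exceeds $1-1/j$. Then append two probing samples with $u_t=1,-1$. The resulting regime is feasible, because the probing pairs alone give a consistent rule. But at $(0,0)$ the error probability of $\phi_N$ has upper limit one, a contradiction. ■

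## Appendix C
## Proofs of Theorems 3 and 4

*Proof of Theorem 3:* Let $Z_t$ be the left side of (6) at time $t$. Put $c=2\gamma-1$ and $\kappa=c/(2\gamma^2)$. We show that

$$\exp\{\kappa(Z_t-\gamma^2\ln\det\mathbf J_t)\} \tag{15}$$

is a supermartingale.

Condition on the past, and write $\mathbf J=\mathbf J_{t-1}$, $\mathbf g=\mathbf g_t$, $q=q_t>0$ and $\ell=\ln(1+q)$. Decompose the error as

$$\tilde{\boldsymbol\theta}_{t-1}-\boldsymbol\theta=\mathbf e+\frac aq\mathbf J^{-1}\mathbf g,\qquad\mathbf g^T\mathbf e=0.$$

The update (5) keeps $\mathbf e$ and replaces $a$ by $a'=e^{-\gamma\ell}a+(1-e^{-\gamma\ell})w_t$. Also,

$$Z_{t-1}=\mathbf e^T\mathbf J\mathbf e+\frac{a^2}q,\qquad Z_t=\mathbf e^T\mathbf J\mathbf e+\frac{1+q}q\,a'^2.$$

With $z=a/\sqrt q$, we obtain $Z_t-Z_{t-1}=(\alpha z+\rho w_t)^2-z^2$, where

$$\alpha=e^{-c\ell/2},\qquad\rho^2=\frac{(1-e^{-\gamma\ell})^2}{1-e^{-\ell}}.$$

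Since $\gamma=(1+c)/2$, the Cauchy–Schwarz inequality gives

$$(1-e^{-\gamma\ell})^2=\gamma^2\left(\int_0^\ell e^{-\gamma s}ds\right)^2\le\gamma^2(1-e^{-\ell})\frac{1-e^{-c\ell}}c.$$

This says that $1-2\kappa\rho^2\ge\alpha^2$. Therefore

$$Ee^{\kappa(\alpha z+\rho w_t)^2}=\frac1{\sqrt{1-2\kappa\rho^2}}\exp\left(\frac{\kappa\alpha^2z^2}{1-2\kappa\rho^2}\right)\le\frac{e^{\kappa z^2}}\alpha=e^{\kappa z^2+\kappa\gamma^2\ell}.$$

The increment of $\ln\det\mathbf J_t$ is $\ell$, so (15) is a supermartingale. It starts at $e^{\kappa\|\boldsymbol\theta\|^2}$. By Ville's inequality, it ever exceeds $1/\delta$ times this value with probability at most $\delta$. This is (6). ■

*Proof of Theorem 4:* Apply Theorem 3 for every $i\ge p$ and every $\gamma=\frac12+\frac1{2j}$, $j\ge1$, with failure probability $\delta/(Mj(j+1))$. All these bounds hold together with probability at least $1-\delta$.

We have $\gamma^2\le\frac14+\frac3{4j}$ and $2\gamma^2/(2\gamma-1)\le2j$. For the $j$ used by the DLS, (3) and (6) give

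$$S_i(\tilde\theta^{(i)}-\theta_i)^2\le\tfrac14L_i+\tfrac34\sqrt{L_i}+\|\boldsymbol\theta\|^2+2j\ln\frac{Mj(j+1)}\delta.$$

Since $j\le\sqrt{L_i}+1$, the right side is at most $T_i=\frac14L_i+L_i^{2/3}$ once $L_i$ is large. As $L_i\ge\ln S_p$, this holds for all $i\ge p$ whenever $S_p\ge B$, for a large enough $B$. Then (7) fails for every $i>p$, which completes the case $p=1$.

For $p\ge2$, the triangle inequality shows that (7) holds at $i=p$ if $\Delta>4T_p=L_p+4L_p^{2/3}$. By assumption,

$$L_p=L_{p-1}+\ln S_p\le\frac\Delta{1+\epsilon}+\ln\frac\Delta{\theta_p^2}.$$

So $\Delta>4T_p$ for all sufficiently large $\Delta=\theta_p^2S_p$. Enlarging $B$ finishes the proof. ■

## Appendix D
## Proof of Theorem 5

(a) Let $\mathbf r(\mathbf x)$ be a measurable probability vector on the orders, and let $\mathbf e_i$ be the $i$th unit vector. Define

$$R(\theta,\mathbf r)=E_\theta\|\mathbf r(\mathbf x)-\mathbf e_{k(\theta)}\|^2\le2,\qquad R(\pi,\mathbf r)=\sum_ja_j\int R(\theta,\mathbf r)\,\pi_j(d\theta).$$

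Minimizing separately for each $\mathbf x$ shows that $G(\pi)=\min_{\mathbf r}R(\pi,\mathbf r)$. The minimum is attained by the posterior $r_i^\pi=m_i^\pi/\sum_lm_l^\pi$.

The denominator is positive almost surely under every $\theta$. Indeed, its zero set is null under each singleton piece, these pieces are dense, and Assumption 1) applies.

The set $\Gamma$ is convex and compact in the product of the weak topologies. By Assumption 1), $R(\cdot,\mathbf r)$ is continuous on each $K_j$, so $R(\pi,\mathbf r)$ is continuous and affine in $\pi$. Hence $G$ is concave and upper semicontinuous, and $\pi^*$ exists.

Fix $\pi\in\Gamma$, and let $\pi^s=(1-s)\pi^*+s\pi$ for $0<s<1$. Then

$$G^*\ge G(\pi^s)=(1-s)R(\pi^*,\mathbf r^{\pi^s})+sR(\pi,\mathbf r^{\pi^s})\ge(1-s)G^*+sR(\pi,\mathbf r^{\pi^s}).$$

So $R(\pi,\mathbf r^{\pi^s})\le G^*$. Letting $s\downarrow0$, bounded convergence gives $R(\pi,\mathbf r^{\pi^*})\le G^*$. Taking each $\pi_j$ to be a point mass at a maximizer of $R(\cdot,\mathbf r^{\pi^*})$ on $K_j$, we get

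$$\sum_ja_j\max_{\theta\in K_j}R(\theta,\mathbf r^{\pi^*})\le G^*.$$

If a probability vector has $r_i\ge r_p$ for some $i\ne p$, then $\|\mathbf r-\mathbf e_p\|^2\ge(1-r_p)^2+r_p^2\ge1/2$. Thus $W(\hat k)\le2G^*$.

Now represent any rule $\phi$ by its vector $\mathbf r$ of selection probabilities. Since $\|\mathbf r-\mathbf e_p\|^2\le2(1-r_p)$,

$$G(\pi)\le2\sum_ja_j\int\Pr\nolimits_\theta\{\phi\ne k(\theta)\}\,\pi_j(d\theta)\le2W(\phi). \tag{16}$$

This proves (a).

(b) Statement (i) implies (ii) by (16) and dominated convergence.

Assume (ii). Given $\mathbf r$ for $\mathcal E_n$, average it over the kernel that simulates $\mathcal E_n$ from $\mathcal E_{n+1}$. By Jensen's inequality the risk does not increase, so $G_{n+1}\le G_n$. For $\epsilon>0$, the sets $\{\pi:G_n(\pi)\ge\epsilon\}$ are therefore compact and decreasing. Their intersection is empty by (ii), so one of them is empty. This proves (iii).

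Finally, (iii) implies (iv) by (a), and (iv) implies (i) by definition. ■

## Appendix E
## Proof of Theorem 6

Sufficiency in (a) is Theorem 5(b). For countable $\Theta$, take all pieces to be singletons. Any consistent sequence of rules then has $W\to0$, so Theorem 5(a) gives sufficiency in (b).

For necessity we use two facts about a complete separable metric space [27, Theorem 7.10 and Corollary 6.5]. If it is not σ-compact, it contains a closed copy of $\mathbb N^{\mathbb N}$. If it is uncountable, it contains a copy of the Cantor set.

The space $\Theta$ is a countable union of closed sets on which $k$ is constant. So there is a closed set $F\subset\{k=i\}$ that is a copy of $\mathbb N^{\mathbb N}$ in case (a), and of the Cantor set in case (b). Fix $\theta^0$ with $k(\theta^0)\ne i$, and put $F'=F\cup\{\theta^0\}$.

All samples below have independent standard Gaussian noise. For each relatively clopen $D\subset F$, fix a continuous function $\chi_D:\Theta\to[0,1]$ that is one on $D$ and zero on $F'\setminus D$.

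We first deal with the parameters outside $F'$. Take a compatible metric $d\le1$, set $d(\theta,\emptyset)=1$, and let

$$\zeta_0(\theta)=d(\theta,F'),\qquad\zeta_r(\theta)=\zeta_0(\theta)\,d(\theta,\{k\le r\}),\quad r\ge1.$$

A *side channel* delivers one sample at each time, and uses each $\zeta_r$ as its mean infinitely often. Comparing the average of $m$ such samples with $m^{-1/3}$ eventually decides, almost surely, whether $\zeta_r(\theta)=0$. Outside $F'$, the order is the least $r\ge1$ with $\zeta_r(\theta)=0$. So a regime with this side channel is feasible whenever $\theta^0$ can be consistently tested against $F$. On $F'$, the side channel is pure noise.

(a) Identify $F$ with $\mathbb N^{\mathbb N}$. At time $t$, we observe a side sample and a sample with mean $\chi_{D_t}(\theta)$. The first $N$ times form experiment $N$, so every choice of $(D_t)$ gives an increasing regime. Suppose that a criterion $\phi$ is consistent in all such regimes that are feasible.

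We construct $(D_t)$ in stages. After stage $j$, the sets $D_t$ are fixed for $t\le n_j$. Their indicators are constant on a cylinder

$$U_j=\{\mathbf b\in F:b_1=c_1,\ldots,b_j=c_j\}.$$

Start with $n_0=0$ and $U_0=F$. Consider the tentative continuation

$$D_t=F\setminus\{\mathbf b\in U_j:b_{j+1}\ge t\},\qquad t>n_j.$$

Each point of $F$ eventually has mean one, while $\theta^0$ has mean zero. This regime is feasible, so $\Pr_{\theta^0}\{\phi_N=i\}\to0$.

For $\mathbf b\in U_j$ with $b_{j+1}=N>n_j$, the first $N$ observations are noise plus a fixed signal supported on $t\le n_j$. That signal does not depend on $N$. By (1), the probability of selecting $i$ at such a point also tends to zero. Choose $N$ for which it is below $1/2$, and keep the tentative sets up to time $N$. Set $c_{j+1}=N$, $D_{N+1}=F$ and $n_{j+1}=N+1$.

The final regime is feasible, since the samples at times $n_1,n_2,\ldots$ have mean one on $F$ and zero at $\theta^0$. But at $\mathbf b=(c_1,c_2,\ldots)$, the criterion errs with probability above $1/2$ at every time $c_j$. This is a contradiction.

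(b) For a clopen $U\subset F$, let $\mathcal E(U,A,n)$ consist of the first $n$ side samples and two samples with means $A\chi_F$ and $n\chi_{F\setminus U}$. Suppose that a criterion is consistent in every feasible regime made of such experiments.

Start with $U_0=F$ and $n_0=0$. Given a nonempty clopen $U_{j-1}$, choose disjoint nonempty clopen subsets $V_1,V_2,\ldots$ of it. For fixed $j$, the regime $\mathcal E(V_n,j,n)$ is feasible by its last sample, since each point lies in at most one $V_n$. So the probability of selecting $i$ at $\theta^0$ tends to zero.

On $V_n$, the data differ from noise only by the fixed shift $j$ in one sample. By (1), there is $n_j>n_{j-1}$ for which the error probability exceeds $1/2$ throughout $U_j=V_{n_j}$.

The regime $\mathcal E(U_j,j,n_j)$, $j\to\infty$, is feasible by the sample with mean $j\chi_F$. By compactness, $\bigcap_jU_j$ is nonempty, and the criterion is inconsistent at its points. This is again a contradiction. ■
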